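# Choosing the Tracker: Which Gradient Averages Support Normalized Online-to-Nonconvex Conversion?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many optimizers average past gradients and normalize the result. Hu and Simchi-Levi (2026) use this pattern to reduce nonsmooth nonconvex optimization to static regret minimization. Their online learner is arbitrary, but their average, the *tracker*, is exponential. We determine which other averages can be used. Given a memory profile $\kappa$, let $r_\gamma$ solve $r_\gamma+\gamma\kappa*r_\gamma=\gamma\kappa$. The normalized conversion converges if and only if $\|r_\gamma\|_1\le1$ for every $\gamma>0$. It keeps the optimal $O(T^{-2/7})$ rate under the standard tuning if and only if, in addition, $\operatorname{Re}\hat\kappa\ge c|\hat\kappa|^2$ for some $c>0$. All log-convex profiles qualify, including power laws and mixtures of exponentials, and their guarantee extends to smoothed sign and orthogonalized directions. When the first condition fails, as it does for a sliding window, a function on $\mathbb R^3$ keeps every iterate a constant away from stationarity, despite exact gradients and zero regret. For a blend of single and double exponential averaging, the method passes from optimal to nonconvergent exactly at blending weight $\sqrt2-1$.

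## 1 Introduction

Normalized momentum, sign momentum and Muon all form a weighted average of past gradients and then discard most of its magnitude. The weights usually decay exponentially, although mixtures of several averages (Lucas et al., 2019; Pagliardini et al., 2025) and cascades of averages (see Lee and Lee, 2026) are also used. For smooth objectives, the shape of the weights matters little for convergence: with a small step, any average of recent gradients approximates the current gradient.

Without smoothness, this explanation is unavailable. Optimal guarantees instead come from online-to-nonconvex conversion (Cutkosky et al., 2023). Hu and Simchi-Levi (2026) split such a conversion into two parts. A normalized tracker proposes a direction, and an arbitrary static-regret learner preconditions it. Their proof treats the learner as a black box, but relies on the one-step recursion of the exponential moving average (EMA). This leads to a question about the other part:

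> *Which gradient averages can serve as the tracker?*

We answer it for all nonnegative memory profiles of bounded variation and finite second moment. Place the tracker in a negative feedback loop with gain $\gamma$, and let $r_\gamma$ be the impulse response of that loop. The deciding condition is
$$\int_0^\infty|r_\gamma(u)|\,du\le1\qquad\text{for every }\gamma>0.$$
If it holds, the conversion converges with every low-regret learner. Together with a frequency condition, it characterizes the optimal rate. If it fails, the conversion can remain far from stationarity for arbitrarily many rounds. These statements concern tunings in which the smoothing of the normalization and the distance traveled in one memory length both vanish, as they do in the original conversion.

The criterion has three concrete consequences. First, the optimal rate holds for every log-convex profile. Second, averaging the last $n$ gradients fails, and so does applying an EMA twice. Third, normalization itself restricts the choice of tracker. The blend
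$$(1-\theta)\,\mathrm{EMA}+\theta\,\mathrm{EMA}\circ\mathrm{EMA}$$
is optimal without normalization for all $\theta<1/2$. With normalization, it is optimal for $\theta\le\sqrt2-1$ and does not converge for $\theta>\sqrt2-1$.

## 2 Related Work

**Nonsmooth nonconvex optimization.** Zhang et al. (2020) initiated the complexity theory of the stationarity notion of Goldstein (1977). Oracle lower bounds are studied by Jordan et al. (2023) and Kornowski (2026). We use the relaxation of Zhang and Cutkosky (2024), who prove that $T^{-2/7}$ is its optimal stochastic rate. Our hard functions use the familiar resisting-oracle device of altering gradients near query points. Here the queries are random along segments, so the prescribed gradients must also integrate to the correct function values.

**Online-to-nonconvex conversion.** Existing optimal conversions control memory through restarts (Cutkosky et al., 2023) or an exponential discount (Zhang and Cutkosky, 2024; Ahn et al., 2025). Discounting also underlies the matrix methods of Jiang et al. (2026) and Li and Tsuchiya (2026). The closest work is Hu and Simchi-Levi (2026), whose architecture and regret argument we retain. To our knowledge, no earlier result characterizes the memory profiles for which a normalized conversion works.

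**Feedback analysis.** The inequality behind our upper bounds is that of Zames and Falb (1968) for odd, slope-restricted nonlinearities. Lessard et al. (2016) apply such inequalities to the gradient of a convex objective, and Moalemi and Forbes (2026) analyze momentum through passivity. We apply the inequality to the normalization map, with the inverse tracker as the multiplier, so the objective needs no curvature condition. Kernels with positive resolvents are classical (Friedman, 1963; Clément and Nohel, 1981). The link between accretivity and resolvent contraction (Kato, 1967) suggests our first lower bound. The rotating gradients in the second resemble the cycles of Goujaud et al. (2023).

## 3 Notations and Paper Structure

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for $L^p$ norms of functions of time. Functions are extended by zero outside their domains, and $*$ denotes convolution. The Fourier and Laplace transforms are $\hat\kappa(\omega)=\int e^{-i\omega u}\kappa(u)\,du$ and $\mathcal L\kappa(p)=\int e^{-pu}\kappa(u)\,du$.

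Sections 4 and 5 give the setting and the algorithm. Section 6 states the characterization and the upper bounds, and Section 7 treats other normalizations. Section 8 gives the lower bounds, and Section 9 classifies specific trackers. All proofs are in the appendices.

## 4 Problem Setup

We use the nonsmooth setting of Hu and Simchi-Levi (2026).

**Assumption 4.1.** The function $f:\mathbb R^d\to\mathbb R$ is differentiable, $\|\nabla f\|\le L$, and $f(x_1)-\inf f\le M$. For all $x,v$, we have $f(x+v)-f(x)=\int_0^1\langle\nabla f(x+uv),v\rangle\,du$.

**Assumption 4.2.** Given the history and the query $y$, the oracle answer has mean $\nabla f(y)$ and variance at most $\sigma^2$.

Put $B^2=L^2+\sigma^2$. For $\lambda>0$, stationarity is measured by
$$\|\nabla f(x)\|^{[\lambda]}=\inf_{Y:\ \mathbb EY=x}\Big\{\|\mathbb E\nabla f(Y)\|+\lambda\,\mathbb E\|Y-x\|^2\Big\}.$$

We describe a tracker by its shape and its length.

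**Definition 4.3.** A *profile* is a probability density $\kappa$ on $[0,\infty)$ with finite total variation $V$ on $\mathbb R$ and with $\ell^2:=\int(1+u)^2\kappa(u)\,du<\infty$. Its weights at memory length $n\in\mathbb N$ are
$$w_k=\int_{(k-1)/n}^{k/n}\kappa(u)\,du,\qquad k\ge1.$$

Thus $e^{-u}$ gives an EMA, and $\mathbf 1_{[0,1]}$ gives the average of the last $n$ gradients.

## 5 Algorithm

Let $\psi(m)=m/\sqrt{\|m\|^2+\rho^2}$, where $\rho>0$.

> **Algorithm 1: Static-regret conversion with a general tracker**
>
> **Input:** $x_1$, horizon $T$, profile $\kappa$, parameters $n,\eta,\rho$, online learner $\mathcal A$.
>
> For $t=1,\dots,T$:
> 1. Set $m_t=\sum_{k=1}^{t-1}w_ks_{t-k}$ and $z_t=\psi(m_t)$.
> 2. Receive $U_t$ from $\mathcal A$, with $\|U_t\|_{\rm op}\le1$, and set $x_{t+1}=x_t-\eta U_tz_t$.
> 3. Draw $y_t$ uniformly from $[x_t,x_{t+1}]$, and let $s_t$ be the oracle answer at $y_t$.
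> 4. Give $\mathcal A$ the loss $L_t(U)=-\langle s_t,Uz_t\rangle$.
>
> **Output:** $\bar y_\tau=\sum_{k\ge1}w_ky_{\tau-k}$, where $\tau$ is uniform on $\{1,\dots,T\}$ and $y_j=x_1$ for $j\le0$.

For $\kappa=e^{-u}$, this is Algorithm 2 of Hu and Simchi-Levi (2026), apart from their projection of the tracker, a rescaling of $\rho$, and their output weights. The learner enters only through its static regret against the identity,
$$\mathscr R_T=\mathbb E\sum_{t=1}^T\big(L_t(U_t)-L_t(I)\big).$$

For $\gamma>0$, the *resolvent* $r_\gamma$ is the unique locally bounded solution on $[0,\infty)$ of
$$r_\gamma+\gamma\,\kappa*r_\gamma=\gamma\kappa.\tag{1}$$
To interpret it, let the continuous-time tracker $m=\kappa*s$ follow an external signal $v$ through the feedback $s=\gamma(v-m)$. Then $m=r_\gamma*v$, so $\|r_\gamma\|_1$ is the largest factor by which the loop can amplify a bounded signal.

**Definition 5.1.** We consider three conditions on a profile.

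- **(C)** *Contraction:* $\|r_\gamma\|_1\le1$ for all $\gamma>0$.
- **(P)** *Strict passivity:* for some $c>0$, $\operatorname{Re}\hat\kappa(\omega)\ge c|\hat\kappa(\omega)|^2$ for all $\omega$.
- **(S)** *Strict contraction:* for some $c>0$, $\|r_\gamma\|_1\le\gamma/(\gamma+c)$ for all $\gamma>0$.

Condition (S) implies (C), and it implies (P) with the same $c$ (Lemma A.2). Taking $\omega=0$ shows that $c\le1$.

## 6 Theoretical Guarantee

Fix $\kappa,M,L,\sigma,\lambda$. A *tuning* specifies $(n,\eta,\rho)$ for each $T$. It is *normalized* if
$$n\to\infty,\qquad\rho\to0,\qquad\eta n\to0.$$
It is *standard* if
$$n\asymp T^{4/7},\qquad\eta\asymp T^{-5/7},\qquad\rho\asymp T^{-2/7}.$$
These are the orders used by Hu and Simchi-Levi (2026). Every standard tuning is normalized.

**Definition 6.1.** A profile *has rate $b_T$* under a tuning if some output rule, returning a convex combination of the iterates, has the following property. For all large $T$, in every dimension, on every instance, and for every learner with $\mathscr R_T\le T^{5/7}$, the output $x$ satisfies $\|\nabla f(x)\|^{[\lambda]}\le b_T$ with probability at least $2/3$.

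**Theorem 6.2.** For every profile $\kappa$:

1. $\kappa$ has a rate $b_T\to0$ under some normalized tuning if and only if (C) holds.
2. $\kappa$ has rate $O(T^{-2/7})$ under some standard tuning if and only if (C) and (P) hold.

Necessity is the subject of Section 8. Sufficiency follows from the next theorem, in which
$$\Delta=\frac M{\eta T}+\frac{\mathscr R_T}T+\frac{2VB^2}{n\rho},\qquad
\mathcal E_q=\sqrt q\left(\sigma\sqrt{\frac Vn}+\frac{L\ell n}T\right)+2\lambda\ell^2n^2\eta^2.$$

**Theorem 6.3.** Run Algorithm 1 with $n\ge V$.

(i) Under (S),
$$\mathbb E\|\nabla f(\bar y_\tau)\|^{[\lambda]}\le\frac\Delta c+2\rho+\mathcal E_1.$$

(ii) Under (C) and (P), for every $\delta\in(0,1)$,
$$\mathbb P\Big(\|\nabla f(\bar y_\tau)\|^{[\lambda]}>\rho+\mathcal E_1/\delta\Big)\le\delta+\frac{4\Delta}{c\rho}.$$

(iii) Under (C) alone, let $n\asymp T^{4/7}$, $\eta\asymp T^{-5/7}$, $\rho\asymp T^{-1/7}$ and $\mathscr R_T\le T^{5/7}$. Then an explicit random convex combination $x$ of the iterates satisfies $\mathbb E\|\nabla f(x)\|^{[\lambda]}=O(T^{-1/14})$.

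**Corollary 6.4.** Assume (S), and let $\varepsilon=(B^4M^2\lambda/T^2)^{1/7}$. Set $n=\lceil B^2/\varepsilon^2\rceil$, $\eta=M/(\varepsilon T)$ and $\rho=\varepsilon$. If $\varepsilon\le B$ and $n\ge V$, then
$$\mathbb E\|\nabla f(\bar y_\tau)\|^{[\lambda]}\le C_\kappa\left(\varepsilon+\frac{L\varepsilon^{3/2}}{M\sqrt\lambda}\right)+\frac{\mathscr R_T}{cT},$$
where $C_\kappa$ depends only on $c,V,\ell$.

The corollary follows by substitution, using $\lambda n^2\eta^2\le4\varepsilon$ and $n/T\le2\varepsilon^{3/2}/(M\sqrt\lambda)$. Up to constants, it is the guarantee previously known for the EMA.

For comparison, the classical passivity argument suffices when the direction is not normalized.

**Proposition 6.5.** Replace $\psi(m)$ by $m/\rho$. Under (P) alone, any standard tuning and any learner with $\mathscr R_T\le T^{5/7}$ give $\mathbb E\|\nabla f(\bar y_\tau)\|^{[\lambda]}=O(T^{-2/7})$.

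**Proof sketch of Theorem 6.3.** The initial gap and the regret bound $\sum_t\langle s_t,z_t\rangle$ from above. We need a lower bound valid for every gradient sequence. In continuous time, the perturbed tracker $v=m+s/\gamma$ satisfies $s=\gamma(v-r_\gamma*v)$. This identity replaces the EMA recursion. Since $\psi$ is the gradient of an even convex function, (C) ensures that the memory term $r_\gamma*v$ cannot outweigh the correlation of $v$ with $\psi(v)$. Condition (P) supplies a positive margin. Letting $\gamma\to\infty$ shows that the tracker is usually small. Because the tracker averages gradients at nearby points, this certifies stationarity. The full proof is in Appendix B.

## 7 From Normalized Directions to Sign and Orthogonalized Directions

Part (i) of Theorem 6.3 uses only a few properties of $\psi$.

**Assumption 7.1.** A norm $\|\cdot\|_\circ$ has dual norm $\|\cdot\|_*\le\sqrt q\,\|\cdot\|$, and $\|U_tz\|_\circ\le\|z\|_\circ$ for all $z$. The map $\psi=\nabla\Phi$ is $1/\rho$-Lipschitz in the Euclidean norm, where $\Phi$ is even and convex with $\Phi(0)=0$. Moreover,
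$$\|\psi(m)\|_\circ\le1,\qquad\langle m,\psi(m)\rangle\ge\|m\|_*-q\rho.$$

The map of Section 5 satisfies this with $q=1$. Two other examples are:

- the smoothed sign $\psi(m)_i=m_i/\sqrt{m_i^2+\rho^2}$, with the $\ell_\infty$ and $\ell_1$ norms and $q=d$;
- the smoothed polar factor $\psi(m)=(mm^\top+\rho^2I)^{-1/2}m$ on $q\times q'$ matrices, $q\le q'$, with the operator and nuclear norms. Jiang et al. (2026) use smoothings of this type.

**Theorem 7.2.** Under (S), Assumption 7.1 and $n\ge V$,
$$\mathbb E\inf_{Y:\ \mathbb EY=\bar y_\tau}\Big\{\|\mathbb E\nabla f(Y)\|_*+\lambda\,\mathbb E\|Y-\bar y_\tau\|_\circ^2\Big\}\le\frac\Delta c+2q\rho+\mathcal E_q,$$
where the inner expectations are over $Y$ only.

## 8 Lower Bounds: Both Conditions Are Necessary

Both results use exact gradients and $U_t=I$, so the regret is zero. They also allow exact normalization, meaning $\rho=0$ and $\psi(0)=0$. Put
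$$\nu=\min\left\{\frac13,\ \frac{\lambda M^2}{80L^3}\right\}.$$
We say that $f$ *traps the algorithm at level $\epsilon$* if $f$ is $C^\infty$, satisfies Assumption 4.1, and has the following property. With probability at least $0.99$, every point $x$ in the convex hull of $x_1,\dots,x_{T+1}$ satisfies $\|\nabla f(x)\|^{[\lambda]}\ge\nu\epsilon$.

**Theorem 8.1.** Suppose that (C) fails. There is $c_0>0$, depending only on $\kappa$, such that whenever
$$n\ge1/c_0,\qquad\rho\le c_0L,\qquad\eta n\le c_0M/L,$$
and for every $T$, some function on $\mathbb R^3$ traps the algorithm at level $c_0L$. The same holds for the sign direction, and for the polar direction on matrices with at least three columns.

**Theorem 8.2.** Suppose that (P) fails. For every $K\ge1$ there is $c_0>0$, depending only on $\kappa$ and $K$, such that whenever
$$n\ge1/c_0,\qquad\eta n\le c_0M/L,\qquad M/(\eta T)\le c_0L,$$
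some function on $\mathbb R^4$ traps the algorithm at level $KM/(\eta T)$.

The idea behind Theorem 8.1 is as follows. If the feedback loop amplifies a short pulse, it generates a gradient sequence along which the normalized method moves uphill. We repeat that sequence in one coordinate. The height gained pays for a steady descent in a second coordinate, whose observed derivative never vanishes. A third coordinate ensures that gradients away from the trajectory cannot cancel the observed ones. The proof also excludes Goldstein stationarity, at accuracy below $\epsilon/3$, for every radius up to $M/(4L)$.

## 9 Examples

The following tests avoid computing the resolvents.

**Proposition 9.1.** Let $\kappa$ be a profile.

(a) If $\kappa$ is positive, continuous and log-convex on $[0,\infty)$, then (S) holds with $c=1$.

(b) If $\operatorname{Re}\hat\kappa(\omega)<0$ for some $\omega$, then (C) fails.

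(c) Suppose that
$$\mathcal L\kappa(p)=\frac{\kappa_0}{p+\alpha-\mathcal L\mu(p)}\qquad(\operatorname{Re}p\ge0),$$
where $\kappa_0>0$ and $\mu$ is a signed measure on $(0,\infty)$ of finite total variation $\|\mu\|$. Then (C) holds if and only if $\|\mu\|\le\alpha$. Strict inequality gives (S). Equality gives (P) if $\mu$ has a density.

**Corollary 9.2.** Trackers are classified as follows, in the sense of Theorem 6.2.

| Tracker | Profile | Outcome |
|---|---|---|
| Finite mixture of EMAs | $\sum_i\pi_ia_ie^{-a_iu}$, $\pi_i\ge0$ | Optimal |
| Power law | $\propto(1+u)^{-b}$, $b>3$ | Optimal |
| EMA smoothly cut off far enough out | Compactly supported | Optimal |
| Blend, $0\le\theta\le\sqrt2-1$ | $(1-\theta+\theta u)e^{-u}$ | Optimal |
| Blend, $\sqrt2-1<\theta\le1$ | $(1-\theta+\theta u)e^{-u}$ | Nonconvergent |
| Sliding window | $\mathbf 1_{[0,1]}$ | Nonconvergent |
| Delayed forgetting | $\mathcal L\kappa=2/(p+1+e^{-p/4})$ | Convergent, but not optimal under any standard tuning |

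The blend satisfies (P) for every $\theta<1/2$. Hence neither of (C) and (P) implies the other.

## 10 Discussion

The tracker cannot be treated as a black box, but the class of valid trackers has an exact description. It is much larger than the exponential family, and strictly smaller than the class allowed by the frequency test (P).

The results have three limits. The hard functions depend on the tuning. The lower bounds rule out a guarantee valid for all low-regret learners, although a specially designed learner might compensate for a bad tracker. Finally, we do not determine the best rate when (C) holds and (P) fails, and we do not expect the exponent $1/14$ to be sharp.

## A Mathematical Tools

Bounded variation gives $\|\kappa\|_\infty\le V$ and $\|\kappa(\cdot+h)-\kappa\|_1\le V|h|$. In particular, the Neumann series for (1) converges locally uniformly, and its sum grows at most exponentially. We also use
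$$\frac{x^2}{\sqrt{x^2+b^2}}\ge|x|-b\qquad(b\ge0).\tag{2}$$

The first lemma is the Zames–Falb inequality. We include its proof.

**Lemma A.1.** Let $\psi$ satisfy Assumption 7.1, let $v:[0,H]\to\mathbb R^d$ be bounded and measurable, and put $z=\psi(v)$ and $\tilde v=v-\rho z$. Then $\langle z,\tilde v\rangle\ge0$, and for every $r\in L^1[0,\infty)$,
$$\int_0^H\langle z,r*\tilde v\rangle\le\|r\|_1\int_0^H\langle z,\tilde v\rangle.$$

*Proof.* A convex function with a $1/\rho$-Lipschitz gradient satisfies
$$\Phi(a)\ge\Phi(b)+\langle\psi(b),a-b\rangle+\tfrac\rho2\|\psi(a)-\psi(b)\|^2$$
(Nesterov, 2004, Theorem 2.1.5). Define
$$\Phi_1(a)=\Phi(a)-\tfrac\rho2\|\psi(a)\|^2,\qquad\Phi_2(b)=\langle\psi(b),b\rangle-\Phi(b)-\tfrac\rho2\|\psi(b)\|^2.$$
Applying the inequality to $a$ and to $-a$ gives
$$|\langle\psi(b),a-\rho\psi(a)\rangle|\le\Phi_1(a)+\Phi_2(b).$$
Taking $a=0$ or $b=0$ shows that $\Phi_1,\Phi_2\ge0$. Also $\Phi_1(v)+\Phi_2(v)=\langle z,\tilde v\rangle$. Now take $a=v(u-u')$ and $b=v(u)$, multiply by $|r(u')|$, and integrate over $0\le u'\le u\le H$. ∎

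**Lemma A.2.** Condition (C) implies $\operatorname{Re}\hat\kappa\ge0$. Condition (S) implies (P) with the same $c$.

*Proof.* Suppose $\|r_\gamma\|_1\le\gamma/(\gamma+c)$ with $c\ge0$. By (1), $\hat r_\gamma(1+\gamma\hat\kappa)=\gamma\hat\kappa$, so $(\gamma+c)|\hat\kappa|\le|1+\gamma\hat\kappa|$. Squaring gives $2\gamma c|\hat\kappa|^2\le1+2\gamma\operatorname{Re}\hat\kappa$. Divide by $\gamma$ and let $\gamma\to\infty$. ∎

**The examples of Section 7.** Let $\varphi(x)=\sqrt{x^2+\rho^2}-\rho$. For the sign direction, take $\Phi=\sum_i\varphi(m_i)$. For matrices, take
$$\Phi(m)=\tfrac12\operatorname{tr}\varphi\begin{pmatrix}0&m\\m^\top&0\end{pmatrix}.$$
This trace function is convex. Its gradient is $1/\rho$-Lipschitz because a Lipschitz scalar function, here $\varphi'$, acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Apply $|\varphi'|\le1$ and (2) to the coordinates or singular values to get the remaining properties. The map of Section 5 is the case of one row.

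## B Proofs in Sections 6 and 7

We prove the lemmas under Assumption 7.1. Put $H=T/n$ and $I_t=[(t-1)/n,t/n)$. On $I_t$, define $s(u)=s_t$, $\bar m(u)=m_t$ and $\bar z(u)=z_t$. On $[0,H]$, let
$$m=\kappa*s,\qquad z=\psi(m),\qquad W=\int_0^H\langle s,z\rangle.$$

The first lemma bounds $W$ from above. It is the only place where regret enters.

**Lemma B.1.** If $n\ge V$, then $\mathbb E\big[W+\rho^{-1}\|m-\bar m\|_2^2\big]\le H\Delta$.

*Proof.* As in Hu and Simchi-Levi (2026), the segment query gives $\eta\,\mathbb EL_t(U_t)=\mathbb E[f(x_{t+1})-f(x_t)]$. Summing over $t$ and using the definition of regret,
$$\mathbb E\int_0^H\langle s,\bar z\rangle=\frac1n\sum_t\mathbb E\langle s_t,z_t\rangle\le\frac1n\left(\frac M\eta+\mathscr R_T\right).$$
For $0\le h<1/n$,
$$m\Big(\frac{t-1}n+h\Big)-m_t=\sum_{k=0}^{t-1}d_k(h)s_{t-k},\qquad d_k(h)=\int_{(k-1)/n}^{k/n}\big(\kappa(u+h)-\kappa(u)\big)\,du.$$
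Here $\sum_k|d_k(h)|\le V/n$. Young's convolution inequality, followed by integration in $h$, gives $\|m-\bar m\|_2\le(V/n)\|s\|_2$. Since $\psi$ is $1/\rho$-Lipschitz and $V/n\le1$,
$$W+\rho^{-1}\|m-\bar m\|_2^2\le\int_0^H\langle s,\bar z\rangle+\frac{2V}{n\rho}\|s\|_2^2.$$
Finally, $\mathbb E\|s\|_2^2\le HB^2$. ∎

The next lemma bounds $W$ from below for every realization. Let $\phi_N=N^{-1}\mathbf 1_{[0,N]}$.

**Lemma B.2.**

(i) Under (S), $W\ge c\int_0^H\langle m,z\rangle$.

(ii) Under (C) and (P), $W\ge c\rho\|z\|_2^2$.

(iii) Under (C), $W\ge\frac\rho2\big(\|\phi_N*z\|_2^2-16\ell^2N^{-2}\|z\|_2^2\big)$ for every $N>0$.

*Proof.* On $[0,H]$, put $v=m+s/\gamma$, $z_\gamma=\psi(v)$ and $\tilde v=v-\rho z_\gamma$. By (1), $r_\gamma*v=m$ on this interval. Hence
$$s=\gamma(v-r_\gamma*v)=\gamma(\tilde v-r_\gamma*\tilde v)+\gamma\rho(z_\gamma-r_\gamma*z_\gamma).$$
Pair this with $z_\gamma$. Apply Lemma A.1 to the first term and Plancherel's identity to the second:
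$$\int_0^H\langle s,z_\gamma\rangle\ge\gamma(1-\|r_\gamma\|_1)\int_0^H\langle z_\gamma,\tilde v\rangle+\frac\rho{2\pi}\int_{\mathbb R}h_\gamma\|\hat z_\gamma\|^2\,d\omega,\tag{3}$$
where
$$h_\gamma=\gamma\operatorname{Re}(1-\hat r_\gamma)=\operatorname{Re}\frac1{\hat\kappa+1/\gamma}.$$
Under (C), the first term on the right of (3) is nonnegative, and $h_\gamma\ge0$ by Lemma A.2. As $\gamma\to\infty$, we have $v\to m$ and $z_\gamma\to z$ uniformly.

Condition (P) says that $\hat\kappa$ lies in the closed disc with diameter $[0,1/c]$. Then $\hat\kappa+1/\gamma$ lies in the disc with diameter $[0,1/c+1/\gamma]$, so $h_\gamma\ge c_\gamma:=c\gamma/(c+\gamma)$. Letting $\gamma\to\infty$ proves (ii).

Under (S), we also have $\gamma(1-\|r_\gamma\|_1)\ge c_\gamma$. The right side of (3) is then at least $c_\gamma\int\langle z_\gamma,v\rangle$, which proves (i).

For (iii), if $|\omega|\le1/(2\ell)$, then $\operatorname{Re}\hat\kappa\ge1-\ell|\omega|\ge1/2$. Otherwise $|\hat\phi_N|^2\le4/(N\omega)^2\le16\ell^2/N^2$. In both cases,
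$$h_\gamma\ge\frac{|\hat\phi_N|^2-16\ell^2/N^2}{2(1+1/\gamma)^2}.$$
Insert this in (3) and let $\gamma\to\infty$. ∎

We now connect the tracker to stationarity. Let $P_t=\sum_{k\ge1}w_k\delta_{y_{t-k}}$, a distribution with mean $\bar y_t$, and let $e_t=m_t-\mathbb E_{Y\sim P_t}\nabla f(Y)$.

**Lemma B.3.** The stationarity measure of Theorem 7.2 at $\bar y_t$ is at most $\|m_t\|_*+J_t$, where $J_t\ge0$ and $\mathbb EJ_\tau\le\mathcal E_q$. Moreover,
$$\mathbb E\|e_\tau\|^2\le\frac{2\sigma^2V}n+\frac{2L^2\ell n}T.$$

*Proof.* We have
$$e_t=\sum_{k<t}w_k\big(s_{t-k}-\nabla f(y_{t-k})\big)-\nabla f(x_1)\sum_{k\ge t}w_k.$$
The first sum consists of martingale differences, so its second moment is at most $\sigma^2\sum_kw_k^2\le\sigma^2V/n$. Since $k\le n(1+u)$ on $[(k-1)/n,k/n]$, we have $\sum_kk^2w_k\le\ell^2n^2$. Therefore $\sum_t\sum_{k\ge t}w_k\le\ell n$. These estimates give the stated second moment, and also $\mathbb E\|e_\tau\|\le\sigma\sqrt{V/n}+L\ell n/T$.

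Each step has length at most $\eta$, so $\|y_{t-k}-y_{t-k'}\|_\circ\le\eta\max\{k,k'\}$. For independent $Y,Y'\sim P_t$, Jensen's inequality gives
$$\mathbb E\|Y-\bar y_t\|_\circ^2\le\mathbb E\|Y-Y'\|_\circ^2\le2\ell^2n^2\eta^2.$$
Use $P_t$ in the infimum, and set $J_t=\sqrt q\,\|e_t\|+2\lambda\ell^2n^2\eta^2$. ∎

**Proof of Theorem 7.2 and Theorem 6.3(i).** Pointwise,
$$\|\bar m\|_*\le\|m\|_*+\sqrt q\,\|m-\bar m\|\le\langle m,z\rangle+2q\rho+\frac{\|m-\bar m\|^2}{4\rho}.$$
Integrate, and apply Lemmas B.2(i) and B.1 with $c\le1$. This gives $\mathbb E\|m_\tau\|_*\le\Delta/c+2q\rho$. Lemma B.3 completes the proof. ∎

**Proof of Theorem 6.3(ii).** By Lemma B.2(ii),
$$\frac{c\rho}2\|\bar z\|_2^2\le c\rho\|z\|_2^2+c\rho\|z-\bar z\|_2^2\le W+\rho^{-1}\|m-\bar m\|_2^2.$$
Lemma B.1 then gives
$$\mathbb E\|z_\tau\|^2\le\frac{2\Delta}{c\rho}.\tag{4}$$
If $\|m_\tau\|>\rho$, then $\|z_\tau\|^2>1/2$. This event therefore has probability at most $4\Delta/(c\rho)$. Apply Markov's inequality to $J_\tau$ and use Lemma B.3. ∎

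**Proof of Theorem 6.3(iii).** Let $N=T^{1/14}$, so that $H\ge2N$ for large $T$. By Lemmas B.2(iii) and B.1, and since $\|z\|_2^2\le H$,
$$\mathbb E\|\phi_N*\bar z\|_2^2\le2\,\mathbb E\|\phi_N*z\|_2^2+2\,\mathbb E\|z-\bar z\|_2^2\le H\left(\frac{4\Delta}\rho+\frac{32\ell^2}{N^2}\right).$$
Draw $u$ uniformly from $[N,H]$, independently of the run, and put $\pi_t=|I_t\cap[u-N,u]|/N$. Then $\sum_t\pi_t=1$, $\mathbb E\pi_t\le2/T$, and $\sum_t\pi_tz_t=(\phi_N*\bar z)(u)$. The last display and Lemma B.3 give
$$\mathbb E\Big\|\sum_t\pi_tz_t\Big\|^2=O(T^{-1/7}),\qquad\rho^{-2}\,\mathbb E\Big(\sum_t\pi_t\|e_t\|\Big)^2=O(T^{-1/7}).$$

Let $D_t=\sqrt{\|m_t\|^2+\rho^2}$, and let $\pi'$ be the probability vector proportional to $\pi_t/D_t$. Output $x=\sum_t\pi'_t\bar y_t$, and use the distribution $\sum_t\pi'_tP_t$ in the stationarity measure. Its mean gradient is $\sum_t\pi'_t(m_t-e_t)$. Since the harmonic mean is at most the arithmetic mean, this vector has norm at most
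$$\Big(\sum_t\pi_tD_t\Big)\Big(\Big\|\sum_t\pi_tz_t\Big\|+\rho^{-1}\sum_t\pi_t\|e_t\|\Big).$$
The first factor has second moment at most $B^2+\rho^2$. By Cauchy–Schwarz, the product has expectation $O(T^{-1/14})$.

Finally, let $t_*$ be the last index with $\pi_{t_*}>0$. Whenever $\pi_t>0$, we have $\|y_{t-k}-x_{t_*}\|\le\eta(k+Nn+1)$. The variance of the distribution is therefore $O(\eta^2n^2N^2)=O(T^{-1/7})$. ∎

**Proof of Proposition 6.5.** Plancherel's identity and (P) give
$$W=\rho^{-1}\int\langle s,\kappa*s\rangle\ge c\rho\|z\|_2^2.$$
Lemma B.1 uses only the Lipschitz property of $\psi$, so (4) still holds. Thus $\mathbb E\|z_\tau\|^2=O(1)$ and $\mathbb E\|m_\tau\|=O(\rho)$. The bound on $e_\tau$ is unchanged. With $z_j=0$ for $j\le0$, the variance of $P_t$ is at most
$$\sum_kw_k\|y_{t-k}-x_t\|^2\le\eta^2\sum_kw_k\,k\sum_{j=1}^k\|z_{t-j}\|^2.$$
At $t=\tau$, its expectation is at most $\ell^2n^2\eta^2\,\mathbb E\|z_\tau\|^2=O(T^{-2/7})$. ∎

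**Proof of Theorem 6.2.** Part 1 follows from Theorems 6.3(iii) and 8.1.

For sufficiency in part 2, fix $n$ and $\eta$ of the standard orders, and let $\rho=KT^{-2/7}$. Then $\Delta\le CT^{-2/7}$, with $C$ independent of $K\ge1$. Choose $K$ so that $4\Delta/(c\rho)\le1/6$, and apply Theorem 6.3(ii) with $\delta=1/6$.

For necessity, Theorem 8.1 applies if (C) fails. If (P) fails, then for each $K$, every standard tuning eventually meets the hypotheses of Theorem 8.2. Since $M/(\eta T)\asymp T^{-2/7}$ and $K$ is arbitrary, no $O(T^{-2/7})$ rate is possible. ∎

## C Proofs in Section 8

Both theorems rest on one lemma, which turns a gradient sequence with little net descent into an objective. Let $\Omega_t=\sum_{k<t}w_k$, and take $x_1=0$.

**Lemma C.1.** Let $0<\epsilon\le A$ and $4A^2\le L\epsilon$. Let $g_1,\dots,g_T\in\mathbb R^j$ satisfy $\|g_t\|\le A$, with $g_t=0$ whenever $\Omega_t=0$. Compute $m_t$ and $z_t$ from the sequence $s_t=(g_t,\epsilon,0)\in\mathbb R^{j+2}$. If
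$$\eta\sum_{i=1}^t\langle s_i,z_i\rangle\le\frac M2\qquad\text{for all }t\le T,\tag{5}$$
then some function traps the algorithm at level $\epsilon$. For $j=1$, this also holds for the sign direction.

*Proof.* The hypotheses imply $A\le L/4$. Denote the last two coordinates of $x$ by $a$ and $b$. Define $x_{t+1}=x_t-\eta z_t$, and let $a_t$ be the $a$-coordinate of $x_t$. This path lies in the hyperplane $b=0$.

**Step 1: match the function values.** If $\Omega_t=0$, the path is still at the origin. Otherwise $a_{t+1}<a_t$. The first block of $m_t$ has norm at most $A\Omega_t$, and its $a$-coordinate is $\epsilon\Omega_t$. Hence the first block of $z_t$ has norm at most $A/\epsilon$ times the $a$-coordinate of $z_t$. For the sign direction, this follows from the monotonicity and concavity of $x/\sqrt{x^2+\rho^2}$ on $x\ge0$. Thus
$$\eta|\langle s_t,z_t\rangle|\le\Big(\frac{A^2}\epsilon+\epsilon\Big)(a_t-a_{t+1})\le\frac L2(a_t-a_{t+1}).$$

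Let $G$ interpolate linearly the values $G(a_t)=-\eta\sum_{i<t}\langle s_i,z_i\rangle$, and let it be constant on each side of $[a_{T+1},0]$. It is $L/2$-Lipschitz, and $G\ge-M/2$ by (5).

In each nondegenerate segment $[x_t,x_{t+1}]$, choose a closed subsegment $K_t$ that avoids the endpoints and has relative length $1-1/(100T)$. Add $K_0=\{0\}$, with $s_0=(0,\epsilon,0)$. These compact sets are disjoint. Mollify $G$ with an even kernel of such small radius that its values on the $a$-projections of the subsegments do not change, and $G(0)\le M/8$.

Put $R=M/(4L)$. Choose a smooth $\Gamma$ with $\Gamma(0)=0$ and $0\le\Gamma'\le L/2$, such that $\Gamma'=L/2$ on $[-R,R]$ and $\Gamma'=0$ outside $[-2R,2R]$. Set
$$F(x)=G(a)+\Gamma(b).$$
Then $F\ge-3M/4$ and $\|\nabla F\|\le L/\sqrt2$. On each $K_t$, the function $F$ agrees with an affine function $\varphi_t$ whose gradient is $s_t$.

**Step 2: match the gradients.** Choose smooth cutoffs $\chi_t$ with values in $[0,1]$ and disjoint compact supports, such that $\chi_t=1$ near $K_t$. Define
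$$f=F+\sum_t\chi_t\,\zeta\tanh\frac{\varphi_t-F}\zeta.$$
On $K_t$, we have $\nabla f=s_t$. Everywhere, $\nabla f$ is a convex combination of $\nabla F$ and one $s_t$, plus an error of norm at most $\zeta\max_t\|\nabla\chi_t\|_\infty$. Choose $\zeta\le M/8$ so that this error is at most $\epsilon/100$. Then $f$ satisfies Assumption 4.1.

By induction and a union bound, with probability at least $0.99$ every query falls in the prescribed set. The algorithm then observes $s_1,\dots,s_T$ and follows the prescribed path.

**Step 3: exclude stationarity.** Let $e=(0,1,2)$. Then $\langle s_t,e\rangle=\epsilon$. Also, $\langle\nabla F,e\rangle\ge L/2$ when $|b|\le R$, and $\langle\nabla F,e\rangle\ge-L/2$ everywhere. If a random point $Y$ has $|b|>R$ with probability $p$, it follows that
$$\|\mathbb E\nabla f(Y)\|\ge\frac{\epsilon-Lp}{\sqrt5}-\frac\epsilon{100}.$$
For $p\le\epsilon/(5L)$, this is at least $\epsilon/3$. For larger $p$, every $x$ with $b=0$ satisfies
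$$\lambda\,\mathbb E\|Y-x\|^2\ge\lambda pR^2\ge\frac{\lambda M^2}{80L^3}\,\epsilon.$$
Hence $\|\nabla f(x)\|^{[\lambda]}\ge\nu\epsilon$ on the whole hyperplane $b=0$. ∎

In both applications, we also use the bound $|\langle s_t,z_t\rangle|\le A+\epsilon\le L/2$.

**Proof of Theorem 8.1.**

**Step 1: one pulse.** Choose $\gamma>0$ and an integer $H$ with $\int_0^H|r_\gamma|>1$. As $h\to0$, the function $h^{-1}r_\gamma*\mathbf 1_{[0,h)}$ tends to $r_\gamma$ in $L^1[0,H]$. We can therefore fix $h<1$ such that $v=\mathbf 1_{[0,h)}$ and $m=r_\gamma*v$ satisfy
$$Q:=\gamma\int_0^H(|m|-v)>0.$$
Let $g=\gamma(v-m)\mathbf 1_{[0,H)}$ and $A_0=\sup|g|$. The function $g$ is bounded and piecewise continuous. By (1), $\kappa*g=m$ on $[0,H]$.

**Step 2: repeat the pulse.** Choose an integer $\Pi>H$ such that
$$\int_0^\Pi\kappa>0,\qquad2\gamma HA_0\int_{\Pi-H}^\infty\kappa\le\frac Q4.$$
Set
$$\epsilon_0=\min\Big\{A_0,\frac Q{4\gamma H+2\Pi}\Big\},\qquad\beta=\frac{L\epsilon_0}{4A_0^2},\qquad A=\beta A_0,\qquad\epsilon=\beta\epsilon_0.$$
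Then $\epsilon\le A$ and $4A^2=L\epsilon$.

Divide the rounds into periods of length $\Pi n$. Put $g_t=0$ in the first period. In round $i=0,\dots,\Pi n-1$ of each later period, put $g_t=\beta g(i/n)$.

Let $g^{(n)}(u)=g(\lfloor nu\rfloor/n)$, so that $\|g^{(n)}-g\|_1\to0$. For $i<Hn$, the current pulse contributes $\beta(\kappa*g^{(n)})(i/n)$ to the first coordinate of $m_t$. Earlier pulses have lag at least $\Pi-H$. That coordinate therefore differs from $\beta m(i/n)$ by at most $\beta d_n$, where
$$d_n=V\|g^{(n)}-g\|_1+A_0\int_{\Pi-H}^\infty\kappa.$$

**Step 3: bound the descent.** Suppose $\rho\le\epsilon$, and let $\xi\in[-1,1]$ be the first coordinate of $z_t$. Inequality (2), for either the normalized or the sign direction, gives
$$m(i/n)\,\xi\ge|m(i/n)|-2d_n-2\epsilon_0\qquad(i<Hn).$$
Consequently,
$$g_t\,\xi\le\beta\gamma\big(v(i/n)-|m(i/n)|+2d_n+2\epsilon_0\big).$$
The second coordinate contributes at most $\epsilon$ per round. Over any complete period after the first, convergence of Riemann sums gives
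$$\sum_t\langle s_t,z_t\rangle\le\beta n\Big(-Q+o(1)+2\gamma Hd_n+(2\gamma H+\Pi)\epsilon_0\Big)\le\beta n\Big(-\frac Q4+o(1)\Big).$$
The $o(1)$ terms depend only on $n$ and the fixed pulse. The sum is therefore nonpositive for all $n\ge n_0(\kappa)$.

Only the first period and one incomplete period can contribute positively to a partial sum. Every partial sum is thus at most $\Pi nL$, and (5) holds when $\eta n\le M/(2\Pi L)$. Lemma C.1 proves the theorem with
$$c_0=\min\Big\{\frac1{n_0},\ \frac{\epsilon_0^2}{4A_0^2},\ \frac1{2\Pi}\Big\}.$$

For the polar direction, place the three coordinates in the first row. On such matrices, $\psi$ is the vector normalization. The bound also holds in the norms of Section 7, because there $\|\cdot\|_*\ge\|\cdot\|$ and $\|\cdot\|_\circ$ dominates the absolute value of each entry. ∎

**Proof of Theorem 8.2.** Let $\iota=1/(16K)$. Since (P) fails, there is a frequency $\omega$ at which $\zeta=\hat\kappa(\omega)$ satisfies $\operatorname{Re}\zeta<\iota^2|\zeta|^2$. In particular, $\zeta\ne0$. Set
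$$\epsilon=\frac{KM}{\eta T},\qquad A=\frac\epsilon{\iota|\zeta|}\ge\epsilon.$$
For small enough $c_0$, we have $4A^2\le L\epsilon$.

Choose an integer $\Pi_0$ with $\int_0^{\Pi_0}\kappa>0$. Identify $\mathbb R^2$ with $\mathbb C$. Let $g_t=0$ for $t\le\Pi_0n$, and $g_t=Ae^{i\omega t/n}$ afterwards. For $t>\Pi_0n$, the first block of $m_t$ is $\zeta_tg_t$, where
$$\zeta_t=\sum_{k<t-\Pi_0n}w_ke^{-i\omega k/n},\qquad|\zeta_t-\zeta|\le\frac{|\omega|}n+\int_{(t-1)/n-\Pi_0}^\infty\kappa.$$
Hence there are $n_0$ and an integer $\Pi$ such that, for $n\ge n_0$ and $t>\Pi n$, we have $\operatorname{Re}\zeta_t\le\iota^2|\zeta|^2$ and $|\zeta_t|\ge|\zeta|/2$. In these rounds,
$$\langle s_t,z_t\rangle=\frac{A^2\operatorname{Re}\zeta_t+\epsilon^2\Omega_t}{\sqrt{A^2|\zeta_t|^2+\epsilon^2\Omega_t^2+\rho^2}}\le\frac{2\epsilon^2}{A|\zeta|/2}=4\iota\epsilon.$$
The left side of (5) is thus at most $\eta\Pi nL/2+4\iota\epsilon\eta T$. The second term equals $M/4$, and the first is at most $M/4$ for small enough $c_0$. Apply Lemma C.1. ∎

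## D Proofs in Section 9

**Proof of Proposition 9.1.**

(a) Positivity of the resolvent is classical (Friedman, 1963); we give a short argument. The continuous function $h=r_\gamma/\kappa$ satisfies
$$h(u)=\gamma-\gamma\int_0^u\frac{\kappa(u-u')}{\kappa(u)}\,r_\gamma(u')\,du'.$$
By log-convexity, the ratio in the integral is nonincreasing in $u$. Suppose that $h$ has a first zero $u_0$. Subtracting the equations at $u<u_0$ and at $u_0$ gives $0<h(u)\le C\int_u^{u_0}h$ for some constant $C$. Grönwall's inequality forces $h=0$ on $[0,u_0]$, contradicting $h(0)=\gamma$.

Hence $0<r_\gamma\le\gamma\kappa$. Integrating (1) gives $\|r_\gamma\|_1=\gamma/(1+\gamma)$.

(b) This is Lemma A.2.

(c) Put $\Lambda=\alpha+\gamma\kappa_0$ and $E(u)=\Lambda e^{-\Lambda u}$. By (1), $\mathcal Lr_\gamma=\gamma\kappa_0/(p+\Lambda-\mathcal L\mu)$. Whenever $\Lambda>\|\mu\|$, it follows that
$$r_\gamma=\Big(1-\frac\alpha\Lambda\Big)\sum_{j\ge0}\Lambda^{-j}E^{*(j+1)}*\mu^{*j}\quad\text{in }L^1.\tag{6}$$
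If $\|\mu\|\le\alpha$, this applies to every $\gamma$ and gives $\|r_\gamma\|_1\le\gamma/(\gamma+c)$ with $c=(\alpha-\|\mu\|)/\kappa_0$. This proves (C), and it proves (S) when the inequality is strict.

If $\|\mu\|>\alpha$, choose a continuous $\varphi$ with $|\varphi|\le1$, with $\varphi=1$ near zero, and with $\int\varphi\,d\mu>\alpha$. This is possible because $\mu$ has no mass at zero. As $\gamma\to\infty$, (6) gives
$$\|r_\gamma\|_1\ge\int\varphi\,r_\gamma=1+\frac{\int\varphi\,d\mu-\alpha+o(1)}\Lambda.$$
The right side eventually exceeds $1$, so (C) fails.

Finally, suppose that $\|\mu\|=\alpha$ and that $\mu$ has a density. The continuous function
$$\kappa_0\operatorname{Re}\frac1{\hat\kappa(\omega)}=\alpha-\int\cos(\omega u)\,d\mu(u)\tag{7}$$
equals $\kappa_0$ at zero, which also shows that $\alpha>0$. It is positive elsewhere, since $|\cos\omega u|<1$ almost everywhere. It tends to $\alpha$ at infinity by the Riemann–Lebesgue lemma. Its infimum is therefore positive, which is (P). ∎

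**Proof of Corollary 9.2.** Mixtures of exponentials and power laws are log-convex. The sliding window has $\operatorname{Re}\hat\kappa=\sin\omega/\omega$, and the profile $ue^{-u}$ has $\operatorname{Re}\hat\kappa=(1-\omega^2)/(1+\omega^2)^2$. Both take negative values.

*Blends.* For $\theta<1$, put $b=\theta/(1-\theta)$. Then
$$\frac{1-\theta}{\mathcal L\kappa(p)}=\frac{(p+1)^2}{p+1+b}=p+1-b+\frac{b^2}{p+1+b}.$$
Thus $\alpha=1-b$ and $d\mu=-b^2e^{-(1+b)u}\,du$. The condition $\|\mu\|\le\alpha$ reads $b^2/(1+b)\le1-b$. This is $b\le1/\sqrt2$, or $\theta\le\sqrt2-1$. The expression in (7) is at least $1-b$, so (P) holds for all $\theta<1/2$.

*Smooth cutoff.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Take $\kappa(u)=\kappa_0e^{-u}\chi(u-R)$, and put $g(u)=-e^{-u}\chi'(u-R)$. Then $(p+1)\mathcal L\kappa=\kappa_0(1-\mathcal Lg)$, so
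$$\frac{\kappa_0}{\mathcal L\kappa}=p+1+\frac{\mathcal L(g'+g)}{1-\mathcal Lg}.$$
Hence $\alpha=1$ and $\|\mu\|\le\|g'+g\|_1/(1-\|g\|_1)=O(e^{-R})$. Condition (S) holds for large $R$.

*Delayed forgetting.* The stated transform belongs to $\kappa(u)=2e^{-u}j(u)$, where $j=1$ on $[0,1/4]$ and $j'(u)=-e^{1/4}j(u-1/4)$ afterwards. For $u>1/4$, and as long as $j>0$, the function $h=-j'/j$ satisfies
$$h(u)=e^{1/4}\exp\int_{u-1/4}^uh.$$
It cannot reach $4$, because $e^{5/4}<4$. Thus $j$ stays positive and nonincreasing. Since $\mathcal L\kappa(0)=1$, the function $\kappa$ is a profile.

Here $\alpha=1$ and $\mu=-\delta_{1/4}$, so (C) holds. The expression in (7) is $1+\cos(\omega/4)$, which vanishes at $\omega=4\pi$. Hence (P) fails. ∎
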